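\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}[1]{\mathbb{P}\{#1\}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\proofof}[1]{\medskip\noindent\textsc{Proof of #1.}\ }

\begin{document}

\begin{center}
{\Large Dimension-Free Subadditivity of Value-at-Risk\\[2pt] for Aggregated Dirichlet Risks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We ask when Value-at-Risk is exactly subadditive, for non-negative weights, above one confidence level that serves all portfolios in all dimensions. For the $p$th powers of a Dirichlet sequence with finitely many distinct parameters, any $p>0$ and any common scale factor, the answer is as follows. The scale factor must have an atom at its upper endpoint, or a density $g$ near that endpoint with $x^{p+1}g(x)$ non-increasing. These conditions also suffice, except when $x^{p+1}g(x)$ is eventually constant. We prove the same property for independent unbounded positive risks with finitely many distinct laws, provided that their densities are positive and smooth, are regular at zero, and satisfy the von Mises condition with extreme value index in $[0,1)$. This covers Weibull, log-normal and finite-mean Pareto risks. The confidence level is not computed. The main tool is a pointwise identity for Stein kernels.

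\section{Introduction and Main Results}
Let $Y_1,Y_2,\ldots$ be independent random variables (rvs), with $Y_i$ having the $Gamma(\alpha_i,1)$ distribution. Let $\Theta>0$ be independent of them, with upper endpoint $x_\Theta\le\infty$, and put
\begin{equation}\label{model}
X_i=\Theta Y_i,\qquad i\ge1.
\end{equation}
For each $d$, the vector $(X_1,\ldots,X_d)$ is a Dirichlet random vector with radial component $R_d=\Theta\sum_{i\le d}Y_i$. When $\sum_i\alpha_i=\infty$, every sequence whose initial segments are all Dirichlet has this form in law: by the law of large numbers, one can take for $\Theta$ a weak limit of $R_d/\sum_{i\le d}\alpha_i$.

Hashorva \cite{Has} found the tail asymptotics of $S_p=\sum_{i\le d}\lambda_iX_i^p$ for fixed $d$, fixed weights $\lambda_i\ge0$ and a radial component in the Gumbel max-domain of attraction (MDA). He also drew consequences for the Value-at-Risk $\VaR_b(S_p)=\inf\{x:\pk{S_p\le x}\ge b\}$ as $b\uparrow1$. A main use of such results is to decide whether merging portfolios saves capital, which for Value-at-Risk is false in general \cite{ADEH}. Tail asymptotics fix the portfolio and let $b$ tend to 1. In applications $b$ is fixed and the portfolio varies, and for large $d$ the asymptotic formulas need not be accurate at that level.

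We therefore call a sequence of risks $L_1,L_2,\ldots$ \emph{uniformly subadditive} if there is $b_0<1$ such that
\begin{equation}\label{sub}
\VaR_b\Bigl(\sum_{i=1}^d(\lambda_i+\lambda_i^*)L_i\Bigr)\le
\VaR_b\Bigl(\sum_{i=1}^d\lambda_iL_i\Bigr)+\VaR_b\Bigl(\sum_{i=1}^d\lambda_i^*L_i\Bigr)
\end{equation}
for all $b\in[b_0,1)$, all $d\ge1$ and all $\bl,\bl^*\in[0,\infty)^d$.

The classical cases of \eqref{sub} rest on symmetry. It holds for $b\ge1/2$ for elliptical risks \cite{EMS} and for symmetric log-concave risks \cite{MR,Bob}. Comparisons restricted to weights ordered by majorisation are given in \cite{Pro,Ibr} for symmetric risks and in \cite{BDHP,RS} for Gamma risks. For skewed and heavy-tailed risks, the results in \cite{Dan,CCLTY} concern fixed portfolios as $b\uparrow1$. The shape of quantiles and of probability constraints at extreme levels in a given model is studied in \cite{GH,LAMR}.

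Our first result determines, up to one borderline case, which Dirichlet sequences are uniformly subadditive. Consider the conditions
\begin{itemize}
\item[(A)] $x_\Theta<\infty$ and $\pk{\Theta=x_\Theta}>0$;
\item[(B)] on some interval $(x_0,x_\Theta)$, the rv $\Theta$ has a probability density function (pdf) $g$ such that $x^{p+1}g(x)$ is non-increasing.
\end{itemize}

\begin{theo}\label{T1}
Let $p>0$, and let $X_i$ be given by \eqref{model}, where the $\alpha_i$ take finitely many distinct values.\\
a) If $(X_i^p)_{i\ge1}$ is uniformly subadditive, then (A) or (B) holds.\\
b) The sequence $(X_i^p)_{i\ge1}$ is uniformly subadditive if (A) holds. It is also uniformly subadditive if (B) holds and $x^{p+1}g(x)$ is not constant on any left neighbourhood of $x_\Theta$.\\
In particular, if $x_\Theta=\infty$ and $\E\Theta^p<\infty$, then (B) is necessary and sufficient.
\end{theo}

For constant $\Theta$ the risks are independent, and then much more is true. Let $\mathcal M_\kappa$, $\kappa\ge0$, be the class of distribution functions (dfs) $F$ on $(0,\infty)$ whose pdf $\rho$ is positive and continuously differentiable on $(0,\infty)$ and satisfies, with $\overline F=1-F$,
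\begin{equation}\label{vm}
\limsup_{x\downarrow0}\frac{F(x)|\rho'(x)|}{\rho(x)^2}<\infty,\qquad
\lim_{x\to\infty}\Bigl(\frac{\overline F}{\rho}\Bigr)'(x)=\kappa .
\end{equation}
The second requirement is the von Mises condition for the MDA with extreme value index $\kappa$; see \cite[Theorem 1.1.8]{HF}. The class $\mathcal M_0$ contains the laws of all positive powers of Gamma rvs, hence all Weibull laws, as well as the log-normal and inverse Gaussian laws. The Pareto, Burr, Fr\'echet and inverse Gamma laws on $(0,\infty)$ with tail index $\gamma$ belong to $\mathcal M_{1/\gamma}$.

\begin{theo}\label{T2}
Let $\xi_1,\xi_2,\ldots$ be independent rvs whose dfs belong to a finite subset of $\bigcup_{0\le\kappa<1}\mathcal M_\kappa$. Then $(\xi_i)_{i\ge1}$ is uniformly subadditive.
\end{theo}

\noindent{\bf Remarks}: a) The bound $\kappa<1$ cannot be raised. For two independent risks with the same df in $\mathcal M_\kappa$, $\kappa>1$, we have $\VaR_b(\xi_1+\xi_2)\sim2^\kappa\VaR_b(\xi_1)$ as $b\uparrow1$. Subadditivity also fails for Pareto risks with $\kappa=1$; see \cite{CLW}.\\
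b) By \eqref{sub}, minimising $\VaR_b$ over a convex set of non-negative weights is a convex problem for every $b\ge b_0$, whatever the number of risks. For exchangeable risks $\VaR_b$ is then also Schur-convex in the weights. In particular, $\VaR_b(n^{-1}\sum_{i\le n}L_i)$ is non-increasing over all $n\ge1$.\\
c) The tail asymptotics in \cite{Has} take different forms for $p<1$, $p=1$ and $p>1$. Growing $d$ adds a Gaussian regime and the transitions between all of these. Our proof of Theorem \ref{T1} uses no tail asymptotics and does not distinguish the regimes.\\
d) We prove that $b_0$ exists. We do not compute it, and we do not claim that it lies below any particular regulatory level.

\medskip
Section 2 contains extensions and shows why some of the restrictions are needed. The proofs are in Section 3, and three auxiliary lemmas are in the Appendix.

\section{Discussions and Extensions}
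We write $\bl\cdot\bxi=\sum_{i\le d}\lambda_i\xi_i$ and $m_i=\E\xi_i$, and $|\bl|$ denotes the Euclidean norm.

\subsection{Risks with a Common Factor}
The Gamma distribution enters Theorem \ref{T1} only through the fact that the df of $Y_i^p$ is in $\mathcal M_0$. The general statement is simplest in terms of the reciprocal of the common factor.

\begin{theo}\label{T3}
Let $\xi_1,\xi_2,\ldots$ be independent rvs whose dfs belong to a finite subset of $\mathcal M_0$. Let $V>0$ be independent of them, with df $H$ and lower endpoint $v_0\ge0$.\\
a) If $(\xi_i/V)_{i\ge1}$ is uniformly subadditive and $H(v_0)=0$, then $H$ is convex on every interval $(v_0,r)$ with $H(r)<1-b_0$.\\
b) If $H(v_0)>0$, then $(\xi_i/V)_{i\ge1}$ is uniformly subadditive.\\
c) The same is true if $H(v_0)=0$ and $H$ is convex on some right neighbourhood of $v_0$ but affine on none.
\end{theo}

\subsection{Max-Domains of Attraction}
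For a smooth scale factor, the extreme value index decides the question except at two boundary values.

\begin{cor}\label{C1}
In Theorem \ref{T1}, suppose that $\Theta$ has no atom at $x_\Theta$ and has a positive $C^1$ pdf $g$ near $x_\Theta$. Suppose that the derivative of $\pk{\Theta>x}/g(x)$ tends to $\kappa\in\mathbb R$ as $x\uparrow x_\Theta$. Then $(X_i^p)_{i\ge1}$ is uniformly subadditive if $-1<\kappa<1/p$, and it is not if $\kappa<-1$ or $\kappa>1/p$.
\end{cor}

Membership of the Gumbel MDA alone is not enough. A log-normal $\Theta$ gives a uniformly subadditive sequence. Rounding $\Theta$ up to an integer preserves its tail asymptotics, but it destroys uniform subadditivity by Theorem \ref{T1} a).

\subsection{Convexity of Tail Probabilities}
Theorem \ref{T2} follows from a stronger property. After centring, small tail probabilities are themselves convex in the weights.

\begin{prop}\label{P1}
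Under the assumptions of Theorem \ref{T2} there is $\ve_0>0$ with the following property. For every $d$, the set of those $\bl\in[0,\infty)^d$ for which
$$\Phi(\bl):=\mathbb P\Bigl\{\sum_{i=1}^d\lambda_i(\xi_i-m_i)>1\Bigr\}\le\ve_0$$
is bounded and convex, and $\Phi$ is convex on this set.
\end{prop}

\subsection{Two Counterexamples}
Negative weights cannot be admitted. For independent unit exponential rvs and $\lambda_1,\lambda_2\ge0$,
$$\VaR_b(\lambda_1\xi_1+\lambda_2\xi_2-\xi_3)\le0\iff(1+\lambda_1)(1+\lambda_2)\le1/b,$$
and this set of weights is not convex for any $b\in(0,1)$.

The exception in Theorem \ref{T1} b) cannot be dropped either. Let $\pk{\Theta>x}=x^{-p}$ for $x\ge1$, and let $\alpha_1=\alpha_2$. Then $\pk{S_p>1}=\E\min(1,\sum_i\lambda_iY_i^p)$. For every $s>0$ this is strictly larger at $\bl=(s/2,s/2)$ than at $(s,0)$ and $(0,s)$. Hence \eqref{sub} fails at every level.

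\section{Proofs}
We begin with two lemmas on sums of independent rvs. Let $Z_1,\ldots,Z_d$ be independent and centred. Assume that $Z_i$ takes values in an open interval $I_i$ that is bounded below. Assume also that its pdf $\rho_i$ is positive and $C^1$ on $I_i$, and is bounded on bounded subsets of $(0,\infty)$. The Stein kernel \cite{Stein,CP} of $Z_i$ is
$$\tau_i(z)=\frac1{\rho_i(z)}\int_z^\infty x\rho_i(x)\,dx>0,\qquad z\in I_i .$$
Thus $(\tau_i\rho_i)'=-z\rho_i$, and $\tau_i\rho_i$ vanishes at both ends of $I_i$. Moreover $\E\tau_i(Z_i)=\Var Z_i$. For real constants $c,w_1,\ldots,w_d$ put
$$S=\sum_iZ_i,\qquad W=c+\sum_iw_iZ_i .$$
For a polynomial $P$ in the $Z_i$, let $\langle P\rangle_t$ be the density of the measure $\E[P;S\in dt]$. Set
$$f(t)=\langle1\rangle_t,\qquad M(t)=\langle W\rangle_t,\qquad G(t)=\langle W^2\rangle_t .$$
The second derivative of a tail probability with respect to the weights has the form $-G'(t)$; see \cite{GLS} and Lemma \ref{A3}. Our task is to bound it from below.

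We regard $S$, $W$ and $\Lambda=\sum_i\tau_i(z_i)$ as functions on $\prod_iI_i$. For families $u=(u_i)$, $v=(v_i)$ and $A=(A_i)$ of such functions, define
$$\overline u=\frac1\Lambda\sum_i\tau_iu_i,\qquad [u,v]=\overline{uv}-\overline u\,\overline v,\qquad
\mathcal DA=\sum_i(z_iA_i-\tau_i\partial_iA_i).$$
Note that $0\le[u,u]\le\max_iu_i^2$. Formally, integration by parts gives $-G'(t)=\langle\mathcal DA\rangle_t$ whenever $\sum_i\tau_iA_i=W^2$. The choice $A_i=W^2/\Lambda$ corresponds to the usual density formulas; cf.\ \cite{NV}. We add two terms that are tangent to the level sets of $S$, and these produce a square.

\begin{lem}\label{L1}
Let $a_i=a_i(z_i)$ be $C^1$ functions. On $\{S>0\}$ define
$$A_i=\frac{W^2}\Lambda-\frac{2W}S(w_i-\overline w)+\frac{W^2}{S\Lambda}(a_i-\overline a).$$
Then $\sum_i\tau_iA_i=W^2$ and
\begin{equation}\label{id}
S\,\mathcal DA=2cW+2\Lambda[v,v]+\frac{W^2}{\Lambda}\,\Xi ,
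\end{equation}
where $v_i=w_i-W(a_i+\tau_i')/(2\Lambda)$ and, with $k_i=a_i-\tau_i'$,
$$\Xi=S^2-S\overline k-\tfrac12[k,k]-2\Lambda+\sum_i(z_ia_i-\tau_ia_i')+\overline{\tau a'} .$$
\end{lem}

\proofof{Lemma \ref{L1}}
We have $\sum_i\tau_i(w_i-\overline w)=\sum_i\tau_i(a_i-\overline a)=0$. This gives the first claim, and it shows that the factor $1/S$ can be taken outside $\mathcal D$. Next,
$$\sum_i\tau_i\partial_i\overline w=[\tau',w],\qquad \sum_i\tau_i\partial_i\overline a=[\tau',a]+\overline{\tau a'} .$$
Using also $\partial_iW=w_i$, $\partial_i\Lambda=\tau_i'$ and $\sum_iz_iw_i=W-c$, we obtain
\begin{align*}
\mathcal D\Bigl(\frac{W^2}\Lambda\Bigr)&=\frac{W^2}\Lambda\bigl(S+\overline{\tau'}\bigr)-2W\overline w,\\
\mathcal D\bigl(W(w_i-\overline w)\bigr)&=W^2-cW-SW\overline w-\Lambda[w,w]+W[\tau',w],\\
\mathcal D\Bigl(\frac{W^2}\Lambda(a_i-\overline a)\Bigr)&=\frac{W^2}\Lambda\Bigl(\sum_i(z_ia_i-\tau_ia_i')-S\overline a+\overline{\tau a'}+2[a,\tau']\Bigr)-2W[a,w].
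\end{align*}
Multiply these lines by $S$, $-2$ and $1$, and add them. The terms in $W\overline w$ cancel. Now
$$2\Lambda[w,w]-2W[a+\tau',w]=2\Lambda[v,v]-\frac{W^2}{2\Lambda}[a+\tau',a+\tau']$$
and $2[a,\tau']-\frac12[a+\tau',a+\tau']=-\frac12[k,k]$, which proves \eqref{id}. \QED

\begin{lem}\label{L2}
For every $K\ge1$ there is $\ve=\ve_K\in(0,1)$ with the following property. Let $t_0>0$, and let $s_i\ge0$ satisfy $\sum_is_i\le\ve t_0^2$. Suppose that each index $i$ is of one of two types:
\begin{itemize}
\item[I.] $I_i$ is unbounded, $|\tau_i'(z)|\le\ve(|z|+t_0)$ and $\tau_i(z)\le\ve z^2+s_i$;
\item[II.] $I_i\subset[-\ve t_0,\ve t_0]$, $|\tau_i'|\le\ve t_0$ and $\Var Z_i\le s_i$.
\end{itemize}
Then, for all $c$ and $w_i$, in the sense of distributions on $(t_0,\infty)$,
\begin{equation}\label{key}
-tG'(t)\ge KG(t)+2cM(t)\ge-c^2f(t).
\end{equation}
\end{lem}

\proofof{Lemma \ref{L2}}
The second inequality follows from $\langle(W+c)^2\rangle_t\ge0$. For the first, take $a_i=z_i/2$ if $i$ is of type I. If $i$ is of type II, take
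$$a_i(z)=\frac{K+2}{\tau_i(z)\rho_i(z)}\int_z^\infty(\tau_i-\Var Z_i)\rho_i\,dx
=(K+2)\frac{\mathrm{Cov}(\tau_i(Z_i),1_{Z_i>z})}{\mathrm{Cov}(Z_i,1_{Z_i>z})}.$$
This function satisfies $za_i-\tau_ia_i'=(K+2)(\tau_i-\Var Z_i)$. Both functions $\ve t_0z\pm\tau_i(z)$ are non-decreasing, so Chebyshev's covariance inequality gives $|a_i|\le(K+2)\ve t_0$. Also $|\tau_i-\Var Z_i|\le2\ve^2t_0^2$, and hence $|\tau_ia_i'|\le3(K+2)\ve^2t_0^2$.

Let $B\ge0$, where $B^2$ is the sum of $z_i^2$ over the indices of type I. On $\{S\ge t_0\}$ we get
\begin{gather*}
\sum_i(z_ia_i-\tau_ia_i')-(K+2)\Lambda\ge\tfrac12B^2-(K+3)\ve(B^2+S^2),\\
\max_i|k_i|\le\tfrac12B+(K+3)\ve(B+S),\qquad \overline{\tau a'}\ge-3(K+2)\ve S^2 .
\end{gather*}
Consequently, with $C$ depending only on $K$,
$$\Xi-K\Lambda\ge S^2-\tfrac12SB+\tfrac38B^2-C\ve(S^2+B^2)\ge\bigl(\tfrac18-C\ve\bigr)(S^2+B^2).$$
This is non-negative for small $\ve$. By \eqref{id} we then have $S\,\mathcal DA\ge KW^2+2cW$ at every point of $\{S\ge t_0\}$.

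Let $\varphi\ge0$ be smooth, with compact support in $(t_0,\infty)$. Assume first that this support avoids the finitely many values taken by $S$ at the vertices of the box $\prod_iI_i$. The set $\{S\in\mathrm{supp}\,\varphi\}$ is bounded and stays away from the vertices. Hence $\Lambda$ is bounded away from zero on it, and $A_i$ and $\tau_i\partial_iA_i$ are bounded. Integration by parts in each variable therefore has no boundary terms, and it yields
$$\E[\varphi'(S)W^2]=\E[\varphi(S)\mathcal DA]\ge\E[\varphi(S)(KW^2+2cW)/S].$$
Thus $t^KG(t)+2c\int_{t_0}^ts^{K-1}M(s)\,ds$ is non-increasing between the exceptional values. It is continuous on $(t_0,\infty)$, by Lemma \ref{A3} a) if $d\ge2$ and trivially if $d=1$. So it is non-increasing throughout, which is the claim. \QED

From now on the $\xi_i$ are as in Theorem \ref{T2}, and
\begin{equation}\label{not}
Z_i=\lambda_i(\xi_i-m_i),\quad \mu=\sum_i\lambda_im_i,\quad \nu_i=\E\min(Z_i^2,1),\quad \nu=\nu(\bl)=\sum_i\nu_i .
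\end{equation}
All weights are positive whenever densities are used. Constants $C$ may depend on the finitely many laws of the $\xi_i$, but never on $d$, $\bl$, $c$ or the $w_i$.

\proofof{Proposition \ref{P1}}
Let $c=0$. We first show that there is $\delta>0$ such that
\begin{equation}\label{claim}
\nu(\bl)\le\delta\quad\Longrightarrow\quad G'\le0\ \text{ on }(1,2).
\end{equation}
We separate the large summands, as is customary in big-jump arguments; see e.g.\ \cite{DDS}. Below $t\in(1,2)$, and $o(\cdot)$ refers to $\nu\to0$, uniformly in $d$, $t$, the $w_i$ and all indices. By Lemma \ref{A1} c) we have $|\bl|^2\le C\nu=o(1)$. In particular $Z_i\ge-o(1)$.

Call $i$ \emph{heavy} if the index $\kappa_i$ of $\xi_i$ is positive. For heavy $i$ put $\beta_i=1+1/\kappa_i>2$ and $P_i=\pk{Z_i>1}\le\nu_i$. For the other indices put $P_i=0$. Let
$$Q=\sum_jw_j^2\nu_j,\qquad Q_1=\sum_jw_j^2P_j .$$
For heavy $i$ and fixed $\zeta\in(0,1)$, Lemma \ref{A1} b) and Karamata's theorem give
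\begin{equation}\label{heavy}
-\frac{z\rho_i'(z)}{\rho_i(z)}=\beta_i+o(1)\ \ (z\ge\zeta),\quad
\E[Z_i;Z_i>\zeta]\le C_\zeta P_i,\quad \frac{P_i}C\le\rho_i(t)\le CP_i .
\end{equation}
For the other indices, $\pk{Z_j>\zeta}\le C_\zeta\lambda_j^4=o(\nu_j)$. Therefore
\begin{equation}\label{tails}
\sum_j\pk{Z_j>\zeta}=o(1),\qquad \sum_jw_j^2\,\pk{Z_j>\zeta}\le C_\zeta Q_1+o(Q).
\end{equation}
Let $\eta\in(0,1/8)$, and let the thresholds $\eta_i$ be uniform on $[\eta,2\eta]$, independent of each other and of the $Z_j$. Call $i$ \emph{large} if it is heavy and $Z_i>\eta_i$. Write
$$G=G_0+\sum_{i\text{ heavy}}G_i,$$
where $G_0$ is the contribution of the event that no index is large, and $G_i$ is that of the event that $i$ is the first large index.

\emph{Step 1: no large index.} Condition on the thresholds and on this event. The $Z_i$ remain independent, and their means $e_i$ lie in $[-C_\eta P_i,0]$. Consider the centred rvs $Z_i-e_i$ for small $\nu$. The heavy ones are bounded by $3\eta$ and have variance at most $2\nu_i$. By Lemma \ref{A1} b), their Stein kernels are $C\eta$-Lipschitz, with $C$ independent of $\eta$. We fix $\eta$ so small that they are of type II for $K=1$ and $t_0=1/2$. Constants may depend on $\eta$ from now on. The other indices are of type I with $s_i=C\lambda_i^2$, by Lemma \ref{A1} a).

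Hence Lemma \ref{L2} applies for small $\nu$. Taking for $W$ the centred sum, we see that the pdf of this sum is non-increasing on $(1/2,\infty)$, so it is at most 2 on $[1,\infty)$. In terms of the centred rvs, our original $W$ has constant term $\sum_iw_ie_i$, and the level is $t-\sum_ie_i\ge1$. We use \eqref{key} and average over the thresholds to get, as distributions on $(1,2)$,
\begin{equation}\label{G0}
-G_0'\ge-C\Bigl(\sum_i|w_i|P_i\Bigr)^2\ge-C\nu Q_1 .
\end{equation}

\emph{Step 2: the first large index is $i$.} Put $S^\circ=S-Z_i$ and $W^\circ=W-w_iZ_i$. Let $N_i$ be the event that no $j<i$ is large, and let $g_i(z)=\rho_i(z)\pk{\eta_i<z}$. Then
$$G_i(t)=\E\bigl[(w_i(t-S^\circ)+W^\circ)^2g_i(t-S^\circ);N_i\bigr].$$
The function $g_i$ is locally Lipschitz and vanishes below $\eta$, and the $Z_j$, $j\ne i$, are bounded on $\{S^\circ\le2\}$. So $G_i$ is Lipschitz on $(1,2)$, and almost everywhere
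$$-G_i'(t)=\E[q_{t-S^\circ}(w_i,W^\circ);N_i],\qquad q_z(w,y)=-\partial_z\bigl((wz+y)^2g_i(z)\bigr).$$
By \eqref{heavy}, $z\rho_i(z)$ decreases on $[\eta,\infty)$ and $\rho_i(\eta)\le C\rho_i(t)$. Hence
\begin{equation}\label{q1}
|q_z(w,y)|\le C\rho_i(t)(w^2+y^2)1_{z>0}.
\end{equation}
Let $q^*(w,y)=(\beta_i-2)tw^2+2(\beta_i-1)wy+\beta_iy^2/t$. Using \eqref{heavy} for $|z-t|\le1/2$ and \eqref{q1} otherwise, we obtain
\begin{equation}\label{q2}
|q_z(w,y)/\rho_i(t)-q^*(w,y)|\le\bigl(C|z-t|+o(1)\bigr)(w^2+y^2).
\end{equation}
Let $\zeta\in(0,\eta)$ be a constant to be chosen, and let $J$ be the event that $Z_j>\zeta$ for some $j\ne i$.

We first bound the contribution of $J$. Since $Z_j\ge-1$ and $\E Z_j=0$, Lemma \ref{A1} c) gives
$$\E e^{-Z_j}\le1+C\nu_j,\qquad|\E Z_je^{-Z_j}|+\E Z_j^2e^{-Z_j}\le C\nu_j .$$
By independence, for sums over any set of indices we have $\E e^{-\sum Z_j}\le C$ and
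$$\E\Bigl[\Bigl(\sum w_jZ_j\Bigr)^2e^{-\sum Z_j}\Bigr]\le CQ+C\Bigl(\sum|w_j|\nu_j\Bigr)^2\le CQ .$$
Combining this with \eqref{q1}, the bound $1_{S^\circ<2}\le e^{2-S^\circ}$ and \eqref{tails}, we find
\begin{align}
\frac{\E[|q_{t-S^\circ}(w_i,W^\circ)|;J]}{\rho_i(t)}
&\le C\sum_{j\ne i}\E\bigl[(w_i^2+(W^\circ)^2)e^{-S^\circ};Z_j>\zeta\bigr]\notag\\
&\le C\sum_{j\ne i}\pk{Z_j>\zeta}(w_i^2+w_j^2+Q)\le C_\zeta Q_1+o(w_i^2+Q).\label{onJ}
\end{align}

The complement $J^c$ has probability $1-o(1)$ and is contained in $N_i$. Let $\E^*$ denote expectation given $J^c$. Under $\E^*$ the $Z_j$, $j\ne i$, are independent and bounded by $\zeta$, and
$$|\E^*Z_j|\le C_\zeta\nu_j,\qquad \nu_j-\pk{Z_j>\zeta}\le\E^*Z_j^2\le2\nu_j .$$
It follows that $\E^*(S^\circ)^2=o(1)$ and $(\E^*W^\circ)^2=o(Q)$. By \eqref{tails},
$$Q-C_\zeta Q_1-o(w_i^2+Q)\le\E^*(W^\circ)^2\le3Q .$$
Let hats denote centring under $\E^*$. Expanding the product gives
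$$\E^*[\hat S^2\hat W^2]\le3\,\E^*\hat S^2\,\E^*\hat W^2+\sum_{j\ne i}w_j^2\,\E^*\hat Z_j^4\le(12\zeta^2+o(1))Q,$$
where $\hat S$ and $\hat W$ are the centred versions of $S^\circ$ and $W^\circ$. After restoring the means, the Cauchy--Schwarz inequality gives $\E^*[|S^\circ|(W^\circ)^2]\le(C\zeta+o(1))Q$. Since $t>1$ and $\beta_i/t>1$, inequality \eqref{q2} now yields
$$\E^*q_{t-S^\circ}(w_i,W^\circ)/\rho_i(t)\ge(\beta_i-2)w_i^2+(1-C\zeta)Q-C_\zeta Q_1-o(w_i^2+Q),$$
with $C$ independent of $\zeta$. Fix $\zeta$ with $C\zeta\le1/2$. Together with \eqref{onJ}, this shows that for small $\nu$
\begin{equation}\label{Gi}
-G_i'(t)\ge\rho_i(t)\bigl(\tfrac12(\beta_i-2)w_i^2-CQ_1\bigr).
\end{equation}

\emph{Step 3: conclusion.} Summing \eqref{G0} and \eqref{Gi} and using \eqref{heavy}, we get $-G'\ge(C^{-1}-C\nu)Q_1$. This proves \eqref{claim}. We take $\delta$ so small that $\nu\le\delta$ forces all $\lambda_i\le1$.

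Let $\Psi$ be a smooth df whose derivative has compact support in $(1,2)$. The second derivative of $\bl\mapsto\E\Psi(S)$ in the direction $\bu$ is $\E[\Psi''(S)W^2]$, where $w_i=u_i/\lambda_i$. Differentiation under the expectation is allowed because the $\xi_i$ are bounded on $\{S\le2\}$, locally uniformly in $\bl\in(0,\infty)^d$. By \eqref{claim} this second derivative is non-negative when $\nu\le\delta$. By continuity, $\E\Psi(S)$ is convex on every segment in $\{\bl\in[0,\infty)^d:\nu<\delta\}$. Letting $\Psi\to1_{(1,\infty)}$ shows that the same holds for $\Phi$.

By Lemma \ref{A2} there is $\ve_0>0$ such that $\Phi(\bl)\le\ve_0$ implies $\nu(\bl)<\delta/2$. Each $\nu_i$ is non-decreasing in $\lambda_i$. So on the segment joining two such points $\bl,\bl^*$ we have $\nu\le\nu(\bl)+\nu(\bl^*)<\delta$, and the proposition follows. \QED

\proofof{Theorem \ref{T2}}
Let $1-b\le\ve_0$. The function $\bl\mapsto\VaR_b(S)$ is positively homogeneous. By Proposition \ref{P1}, the set $\{\VaR_b(S)\le1\}=\{\Phi\le1-b\}$ is bounded and convex. Boundedness forces $\VaR_b(S)>0$ for $\bl\ne0$. Thus $\VaR_b(S)$ is the gauge of a convex set, and so it is subadditive. Finally, $\VaR_b(\bl\cdot\bxi)=\mu+\VaR_b(S)$, and $\mu$ is linear in $\bl$. \QED

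\proofof{Theorem \ref{T3}}
$a)$ Infinitely many $\xi_i$ have the same law. Let $U_n$ be the average of the first $n$ of them, divided by its mean. By \eqref{sub}, $\VaR_b(U_{nk}/V)\le\VaR_b(U_n/V)$ for all $n,k$ and $b\ge b_0$.

Let $s\in(v_0,r)$ and put $e=\pk{V<sU_n}=\E H(sU_n)>0$. If $e\le1-b_0$, the choice $b=1-e$ gives $\pk{V<sU_{nk}}\le e$, and letting $k\to\infty$ gives $H(s-)\le e$. If $e>1-b_0$, the same bound is trivial. Approaching $s$ from the right, we conclude that
\begin{equation}\label{submean}
H(s)\le\E H(sU_n),\qquad s\in(v_0,r),\ n\ge1 .
\end{equation}

Suppose that $H$ is not convex on $(v_0,r)$. Then there are a compact subinterval and a quadratic polynomial $\ell$ with $\ell''=-2\gamma<0$ such that $H-\ell$ vanishes at the two ends and is positive somewhere between them. Since $H$ is upper semicontinuous, $H-\ell$ attains its maximum over this subinterval at an interior point $s$. As $H$ is bounded, there are $\ve,C>0$ such that for all $x$
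$$H(x)\le H(s)+\ell'(s)(x-s)-\gamma(x-s)^2+C(x-s)^21_{|x-s|>\ve}.$$
We have $\E(U_n-1)^4=O(n^{-2})$. Hence $\E H(sU_n)\le H(s)-\gamma s^2\Var(U_1)/n+O(n^{-2})$, which contradicts \eqref{submean}.

\medskip
We prepare for $b)$ and $c)$. Put $T(\bl)=\pk{\bl\cdot\bxi>V}$, so that $\VaR_b(\bl\cdot\bxi/V)\le1$ if and only if $T(\bl)\le1-b$. For a direction $\bu\in\mathbb R^d$ let $W=\bu\cdot\bxi$, that is, $w_i=u_i/\lambda_i$ and $c=\E W$. By Lemmas \ref{A1} a), \ref{L2} and \ref{A3} b), for each $K\ge1$ there is $C_K$ such that \eqref{key} holds pointwise for $t\ge C_K|\bl|$, for every affine function of the $Z_i$. For $s>0$, the rv $W_s=W-c+cS/s$ is centred, and
\begin{equation}\label{diff}
W-W_s=c(1-t/s)\quad\text{on }\{S=t\}.
\end{equation}
Applying \eqref{key} to the centred rvs $W_s$ and $S$ gives
\begin{equation}\label{decay}
\langle W_s^2\rangle_t\le(s/t)^KG(s),\qquad f(t)\le(s/t)^Kf(s),\qquad t\ge s\ge C_K|\bl| .
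\end{equation}
By Lemma \ref{A2} there is $p_K>0$ such that $\pk{S>C_K|\bl|}>p_K$ for all $\bl\ne0$. Since $T(\bl)\ge H(r)\pk{S>r-\mu}$, for every $r$ with $H(r)>0$ we have
\begin{equation}\label{zone}
T(\bl)\le p_KH(r)\quad\Longrightarrow\quad\mu+C_K|\bl|\le r .
\end{equation}

$b)$ Take $K=1/H(v_0)$ and $1-b\le p_KH(v_0)$. These choices do not change if $V$ is replaced by $\min(V,n)$ with $n>v_0$, and the quantiles converge as $n\to\infty$. So we may assume that $V$ takes values in a compact subset of $(0,\infty)$. By Lemma \ref{A3} b), $T$ is then $C^2$ on $(0,\infty)^d$, with
$$\partial_{\bu}T=\E M(V-\mu),\qquad\partial_{\bu}^2T=-\E G'(V-\mu).$$
Let $T(\bl)=1-b$ and $s=v_0-\mu$. By \eqref{zone}, $s\ge C_K|\bl|$. For $t\ge s$, relations \eqref{diff} and \eqref{decay} give
$$\Bigl(\frac{2c}t-\frac{2c}s\Bigr)M(t)=\frac2t\langle W(W-W_s)\rangle_t\ge-\frac{\langle W_s^2\rangle_t}{2t}\ge-\frac{G(s)}{2s}.$$
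Insert this into \eqref{key} and integrate against the law of $V-\mu$. In the term $KG(t)/t$ keep only the atom at $s$. This gives
$$\partial_{\bu}^2T\ge\Bigl(KH(v_0)-\frac12\Bigr)\frac{G(s)}s+\frac{2c}s\,\partial_{\bu}T .$$
Hence $\partial_{\bu}^2T\ge0$ whenever $\partial_{\bu}T=0$.

The function $q(\bl)=\VaR_b(\bl\cdot\bxi/V)$ solves $T(\bl/q(\bl))=1-b$, and it is $C^2$ because $\partial_{\bl}T>0$. At a point with $q(\bl)=1$ and for $\partial_{\bu}T=0$, implicit differentiation gives $\partial_{\bu}^2q=\partial_{\bu}^2T/\partial_{\bl}T\ge0$. These directions together with $\bl$ span $\mathbb R^d$, and the Hessian of $q$ annihilates $\bl$ by homogeneity. So $q$ is convex on $(0,\infty)^d$, and by continuity on $[0,\infty)^d$. Being homogeneous, it is subadditive.

\medskip
$c)$ Here $H$ is convex on $(-\infty,r_*)$ for some $r_*>v_0$, and the measure $H''$ charges every interval $(v_0,v_0+\ve)$. Choose $v_0<r_0<r_1<r_*$ and disjoint compact intervals $J_1,J_2\subset(r_0,r_1)$, with $J_1$ to the left of $J_2$, whose interiors have positive $H''$-measure.

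Mollifying the dfs of $\min(V,n)$, we obtain smooth dfs $H_n\to H$ (almost everywhere) with compactly supported pdfs $h_n$. They can be chosen so that
$$h_n'\ge0\ \text{ on }(-\infty,r_1],\qquad\int_{J_k}h_n'\ge\gamma>0\ \ (k=1,2),\qquad h_n(r_1)\le C .$$
In this part $\gamma$ and $C$ may depend on $H$, but not on $n$ or $K$. We show that for large $K$ the function $T_n(\bl)=\E H_n(\bl\cdot\bxi)$ is convex on the convex set
$$\mathcal Z=\{\bl\in[0,\infty)^d:\mu+C_K|\bl|\le r_0\}.$$

Let $\bl\in\mathcal Z$ have positive entries. Let $s_k$ minimise $G$ on $J_k-\mu$, and put $t_1=r_1-\mu$ and $G_*=G(s_1)+G(s_2)$. We have $\partial_{\bu}^2T_n=\E[h_n'(\mu+S)W^2]$. Integrate by parts on $(t_1,\infty)$, and use \eqref{key} and the fact that $f$ decreases there. This gives
\begin{align}
\partial_{\bu}^2T_n&\ge\gamma G_*-h_n(r_1)G(t_1)-\int_{t_1}^\infty h_n(\mu+t)G'(t)\,dt\notag\\
&\ge\gamma G_*-CG(t_1)-c^2f(t_1)/t_1 .\label{Tn}
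\end{align}
Since $0\le\mu\le r_0$, the numbers $s_1$, $s_2$, $s_2-s_1$ and $t_1$ lie in a fixed compact subset of $(0,\infty)$. Also $s_2/t_1\le\theta:=\max J_2/r_1<1$. By \eqref{diff} and \eqref{decay},
$$c^2(1-s_2/s_1)^2f(s_2)=\langle(W-W_{s_1})^2\rangle_{s_2}\le2G_* .$$
Therefore $c^2f(t_1)\le C\theta^KG_*$, and
$$G(t_1)\le2\langle W_{s_2}^2\rangle_{t_1}+2c^2(1-t_1/s_2)^2f(t_1)\le C\theta^KG_* .$$
So the right-hand side of \eqref{Tn} is at least $(\gamma-C\theta^K)G_*$. We fix $K$ so large that this is non-negative.

Letting $n\to\infty$ and using the continuity of $T$, we see that $T$ is convex on $\mathcal Z$. If $1-b\le p_KH(r_0)$, then \eqref{zone} shows that $\{T\le1-b\}$ is contained in $\mathcal Z$, and so this set is convex. Its gauge $\VaR_b(\bl\cdot\bxi/V)$ is therefore subadditive. \QED

\proofof{Theorem \ref{T1}}
The pdf of $\xi_i=Y_i^p$ is proportional to $x^{\alpha_i/p-1}\exp(-x^{1/p})$. For this pdf, $F\rho'/\rho^2\to1-p/\alpha_i$ at zero and $\overline F\rho'/\rho^2\to-1$ at infinity. So its df is in $\mathcal M_0$. Apply Theorem \ref{T3} with $V=\Theta^{-p}$. Condition (A) says that $H(v_0)>0$. Where the densities exist, $H'(s)=x^{p+1}g(x)/p$ with $x=s^{-1/p}$. Hence (B) says that $H$ is convex on a right neighbourhood of $v_0$, and the excluded case is the one in which $H$ is affine there. If $x_\Theta=\infty$, the excluded case implies $\E\Theta^p=\infty$. \QED

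\proofof{Corollary \ref{C1}}
Put $e(x)=\pk{\Theta>x}/g(x)$. Then $-xg'(x)/g(x)=(1+e'(x))\,x/e(x)$. If $x_\Theta=\infty$, then $e(x)/x\to\kappa\ge0$. If $x_\Theta<\infty$, then $e(x)\to0$ because $1/e$ is not integrable near $x_\Theta$, and so $\kappa\le0$. Thus $-xg'(x)/g(x)$ tends to $1+1/\kappa$ if $\kappa>0$, to $\infty$ if $-1<\kappa\le0$, and to $-\infty$ if $\kappa<-1$. Comparing this limit with $p+1$ and applying Theorem \ref{T1} completes the proof. \QED

\section{Appendix}
Let $\xi$ have df $F\in\mathcal M_\kappa$ with $\kappa<1$. By \eqref{vm}, $\overline F(x)/(x\rho(x))\to\kappa$. So the mean $m$ of $\xi$ is finite, and all moments are finite if $\kappa=0$. Put
$$\tau(x)=\frac1{\rho(x)}\int_x^\infty(y-m)\rho(y)\,dy=\frac1{\rho(x)}\int_0^x(m-y)\rho(y)\,dy .$$
The Stein kernel of $Z=\lambda(\xi-m)$ is $\lambda^2\tau(m+z/\lambda)$. Let $\tau_{[r]}$ be defined like $\tau$ for the law of $\xi$ given $\xi\le r$.

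\begin{lem}\label{A1}
a) If $\kappa=0$, then for each $\ve>0$ there is $C_\ve$ such that $|\tau'(x)|\le\ve|x-m|+C_\ve$ and $\tau(x)\le\ve(x-m)^2+C_\ve$ for all $x>0$.\\
b) If $\kappa>0$, then $-x\rho'(x)/\rho(x)\to1+1/\kappa$ as $x\to\infty$, and $|\tau_{[r]}'|\le C(1+r)$ on $(0,r)$.\\
c) For $0\le\lambda\le1$ we have $\lambda^2+\E\min(Z^2,|Z|)\le C\,\E\min(Z^2,1)$.
\end{lem}

\proofof{Lemma \ref{A1}}
We have $\tau'=m-x-\tau\rho'/\rho$. Since $\tau\rho\le mF$, the first condition in \eqref{vm} shows that $\tau\rho'/\rho$ is bounded on bounded sets. At infinity, $\overline F\rho'/\rho^2\to-1-\kappa$, and l'H\^opital's rule gives $\tau\rho\sim x\overline F/(1-\kappa)$. Hence
$$-\tau\rho'/\rho\sim x(1+\kappa)/(1-\kappa).$$
For $\kappa=0$ this gives $\tau'(x)=o(x)$, and a) follows.

For $\kappa>0$, the limit in b) follows from those of $\overline F\rho'/\rho^2$ and $\overline F/(x\rho)$. Let $m_r\le m$ be the mean of $\xi$ given $\xi\le r$. Then $\tau_{[r]}(x)\rho(x)=\int_0^x(m_r-y)\rho(y)\,dy$, so $0\le\tau_{[r]}\le\tau$. Therefore $|\tau_{[r]}'(x)|\le|m_r-x|+\tau|\rho'|/\rho\le C(1+x)$.

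For c), note that $\E\min(Z^2,1)\ge\lambda^2\E\min((\xi-m)^2,1)$. If $\kappa=0$, then $\E Z^2\le C\lambda^2$. If $\kappa>0$, Karamata's theorem gives $\E[|Z|;|Z|>1]\le C\pk{|Z|>1}$. \QED

The next lemma is where we use that the weights are non-negative and that the risks are unbounded above.

\begin{lem}\label{A2}
In the setting of \eqref{not}, for each $\delta>0$ there is $\ve>0$ such that, for all $d$ and $\bl\in[0,\infty)^d$, $\nu(\bl)\ge\delta$ implies $\pk{S>1}>\ve$. Consequently, for each $L>0$, $\pk{S>L|\bl|}$ is bounded away from zero, uniformly in $d$ and $\bl\ne0$.
\end{lem}

\proofof{Lemma \ref{A2}}
We may take $\delta$ so small that $\nu\le\delta$ forces all $\lambda_i\le1$. Suppose that $\nu\ge\delta$ and $\pk{S>1}\to0$ along a sequence of weight vectors. Scaling the weights down reduces this probability, so we may assume that $\nu=\delta$. Truncate at $\pm1$ and use Lemma \ref{A1} c). This shows that $\E|\sum Z_j|\le\sqrt\delta+C\delta$ for sums over any set of indices, so all these sums are tight.

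Suppose first that the largest weight $\lambda_i$ stays away from zero along a subsequence. For a large fixed $x$, the lower bound $\pk{S>1}\ge\pk{Z_i>1+x}\pk{S-Z_i>-x}$ then stays away from zero, a contradiction.

Otherwise the $Z_i$ form a null array with $Z_i\ge-o(1)$. By the classical convergence criteria \cite[Chapter 4]{GK}, along a subsequence $S$ converges to an infinitely divisible law whose L\'evy measure vanishes on $(-\infty,0)$. A degenerate limit would require
$$\sum_i\pk{|Z_i|>1}+\sum_i\Var(Z_i1_{|Z_i|\le1})\to0 .$$
Since $\sum_i(\E[Z_i;|Z_i|\le1])^2\le C\sum_i\nu_i^2\to0$, this would give $\nu\to0$, which is false. So the limit has a Gaussian part or positive jumps, and its support is unbounded above \cite[Theorem 24.7]{Sato}. This again contradicts $\pk{S>1}\to0$.

For the last claim we may take $L\ge1$. By Lemma \ref{A1} c), $\nu(\bl/(L|\bl|))\ge1/(CL^2)$, so the first claim applies. \QED

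\begin{lem}\label{A3}
a) In the setting described at the beginning of Section 3, if $d\ge2$, then $f$, $M$ and $G$ are continuous on $(0,\infty)$.\\
b) In the setting of \eqref{not} they are $C^1$ on $(-\mu,\infty)$. Moreover, $\pk{\bl\cdot\bxi>r}$ is $C^2$ in $(\bl,r)\in(0,\infty)^{d+1}$. Its first and second derivatives in the direction $\bu$ are $M(r-\mu)$ and $-G'(r-\mu)$, where $W=\bu\cdot\bxi$.
\end{lem}

\proofof{Lemma \ref{A3}}
$a)$ Each of these functions is a finite sum of convolutions of the $\rho_i$ multiplied by monomials. Split each factor into its restrictions to the positive and negative half-lines. The term with only negative parts vanishes for $t>0$. All supports are bounded below, so every other term is locally the convolution of a bounded function with an integrable one. Such a convolution is continuous.

$b)$ Near a given point $(\bl,r)$, choose $\ve>0$ with $\ve\sum_i\lambda_i<r$. Split the pdf of each $\xi_i$ into a part supported in $[0,\ve]$ and a $C^1$ part that vanishes near zero. For a polynomial $P$, consider the density of $\E[P(\bxi);\bl\cdot\bxi\in dr]$. The term containing only parts of the first kind vanishes. In any other term, solve $\bl\cdot\bxi=r$ for a coordinate that carries a $C^1$ part. The remaining coordinates range over a bounded set, so this term is $C^1$ in $(\bl,r)$. The formulas for the derivatives hold after integration against a test function of $r$. They therefore hold pointwise, which also gives the $C^2$ property. \QED

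\end{document}
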